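\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{cor}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Sharp Sparsity Bounds for\\ Blind One-Bit Compressive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparsity of the vectors produced by the reweighted $\ell_1$ algorithm of Shen and Suter for 1-bit compressive sampling is studied in this paper. We replace their range space hypothesis, which no nonzero matrix satisfies, by the assumption that a fixed $s$-sparse signal is observed through $m\ge Cs\log(en/s)$ Gaussian measurements. From every initial point, and after logarithmically many steps, the iterates have $O(s+\sigma_\epsilon\log(en/s))$ nonzero entries. Here $\sigma_\epsilon\in[0,s]$ is an explicit function of the signal and the smoothing parameter. A matching lower bound holds when the signal has no very small nonzero entries. For entries of comparable size, a parameter rule that does not use $s$ gives a consistent vector with at most $s+O(s^2/m)$ nonzero entries and error $O(s/m)$, with no logarithmic factor. The Plan--Vershynin program can be worse in both respects by a factor $\log(en/s)$. With more measurements, the algorithm solves the $\ell_0$ model exactly.
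\end{abstract}

\section{Introduction}

Compressive sampling recovers a sparse vector $x\in\R^n$ from $m$ linear measurements $\Phi x$, where $m$ may be far smaller than $n$ \cite{CRT}. A digital device keeps only finitely many bits of each measurement. In the extreme case, proposed in \cite{BB}, it keeps
\begin{equation}\label{eq:y}
y=\mathrm{sign}(\Phi x).
\end{equation}
The length of $x$ cannot be read from $y$, so we assume $\|x\|_2=1$. Throughout, we write
$$
S=\supp x,\qquad s=|S|,\qquad L=\log(en/s).
$$

The best known error bounds for efficient reconstruction belong to variants of binary iterative hard thresholding (BIHT) \cite{JLBB,MM,CY,MMu}, which need $s$ as an input. Shen and Suter \cite{SS} proposed a blind alternative. It seeks the sparsest vector consistent with $y$ by solving a sequence of weighted $\ell_1$ problems that depend on a smoothing parameter $\epsilon$. In their experiments with $s=10$, it returns about ten nonzero entries. The unweighted program of Plan and Vershynin \cite{PV} returns $23.42$ on average for $m=n=1000$. The main theorem of \cite{SS} bounds the sparsity of a cluster point in terms of a range space property. That bound is not related to $s$, and we shall see that its hypothesis cannot be met.

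In this paper, we determine the sparsity of the iterates for Gaussian $\Phi$. It is governed by
\begin{equation}\label{eq:sigma}
\sigma_\epsilon:=\sum_{j\in S}\omega_j^2-\Big(\sum_{j\in S}\omega_j|x_j|\Big)^2,
\qquad \omega_j:=\frac{\epsilon}{|x_j|+\epsilon},
\qquad K_\epsilon:=s+\sigma_\epsilon L .
\end{equation}
Our main result, Theorem~\ref{thm:main}, holds for all initial points at once and for an explicit range of $\epsilon$. After logarithmically many steps, the iterates have $O(K_\epsilon)$ nonzero entries and error $O(K_\epsilon/m)$. The sparsity bound is of the right order unless $x$ has very small nonzero entries. Once $\sigma_\epsilon L$ is a small fraction of $s$, it improves to $s+O(s/L)$. Thus lowering $\epsilon$ removes the logarithm from both the sparsity and the error.

Section~\ref{sec:models} reviews the models and the known guarantees. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:conv} contains the convergence analysis. Section~\ref{sec:param} gives a blind choice of $\epsilon$ and a comparison with the unweighted program. Section~\ref{sec:end} concludes.

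\section{Models and Guarantees for One-Bit Compressive Sampling}\label{sec:models}

In this section, we review earlier results and then examine the theorem to be improved. Let $Y=\mathrm{diag}(y)$, fix $p>0$, and define
$$
\mathcal P:=\{z\in\R^n:\ Y\Phi z\ge0,\ \|\Phi z\|_1=p\}.
$$
This set of consistent vectors is a polyhedron, because $\|\Phi z\|_1=\langle y,\Phi z\rangle$ when $Y\Phi z\ge0$.

Plan and Vershynin \cite{PV} studied the model
\begin{equation}\label{model:PV}
\min\{\|z\|_1:\ z\in\mathcal P\}.
\end{equation}
They proved an error bound of order $(s/m)^{1/5}$ up to logarithms. They also bounded $\|z\|_1/\|z\|_2$, but not $\|z\|_0$. Zhao and Xu \cite{ZX} gave deterministic range space conditions under which a related linear program recovers the signs of $x$.

Jacques et al.\ \cite{JLBB} showed that every consistent $s$-sparse unit vector has error of order $s/m$ up to logarithms. No decoder improves on $s/m$ in the worst case, even if $S$ is known \cite[Theorem 1]{CY}. Matsumoto and Mazumdar \cite{MM} proved that normalized BIHT attains this rate up to logarithms. Their result has been extended to other quantizers \cite{CY}, to the unnormalized iteration \cite{MMu}, and to instance optimal recovery \cite{CM}. These bounds contain the factor $L$, and the algorithms use $s$. They are uniform in $x$, whereas ours concern a fixed $x$. For a fixed signal with large entries, Zhu and Gu \cite{ZG} removed the logarithm by means of a concave penalty, at the slower rate $\sqrt{s/m}$ and in a model that allows noise. In linear regression, the removal of the logarithm by reweighting is due to Zhang \cite{Zhang}; see also \cite{FXZ}.

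The blind model of \cite{SS} is
\begin{equation}\label{model:L0}
\min\{\|z\|_0:\ z\in\mathcal P\}.
\end{equation}
Let $B$ be the matrix $Y\Phi$ with the row $y^\top\Phi$ appended. Following \cite{ZL}, $B^\top$ has the range space property (RSP) of order $K$ with constant $\rho$ if $\|\xi_{J^c}\|_1\le\rho\|\xi_J\|_1$ whenever $\xi$ lies in the range of $B^\top$ and $|J|\ge K$. Theorem~6 of \cite{SS} assumes the RSP with $(1+\rho)K<n$. It concludes that a subsequence of the iterates approaches a $\lfloor(1+\rho)K\rfloor$-sparse vector as $\epsilon\to0$. The next observation shows that another hypothesis is needed.

\begin{prop}
If $B^\top$ has the RSP of order $K$ with constant $\rho$ and $(1+\rho)K<n$, then $B=0$.
\end{prop}
\begin{proof}
Let $\xi$ lie in the range of $B^\top$, and let $J$ index its $K$ entries of smallest magnitude. Then $\|\xi\|_1\le(1+\rho)\|\xi_J\|_1\le(1+\rho)\frac Kn\|\xi\|_1$, which forces $\xi=0$.
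\end{proof}

\section{The Reweighted Algorithm for the Blind Model}\label{sec:alg}

In this section, we state the algorithm and record two elementary properties. The algorithm linearizes the Log-Det function $F_\epsilon(z)=\sum_j\log(|z_j|+\epsilon)$, as in \cite{FHB,CWB}. With constant $\epsilon_k$ it is Algorithm~1 of \cite{SS}. We also let $\epsilon_k$ decrease, as the implementation in \cite{SS} does.

A point of $\mathcal P$ is called \emph{basic} if it is a vertex of the intersection of $\mathcal P$ with a closed orthant. There are finitely many basic points. A weighted $\ell_1$-norm always has a basic minimizer over $\mathcal P$, and the simplex method returns one. We resolve ties in favor of basic points.

\begin{algorithm}[htb]
\caption{(Reweighted scheme for model~\eqref{model:L0})}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: any $x^{(0)}\in\R^n$ and positive numbers $\epsilon_0,\epsilon_1,\dots$
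\For{$k=0,1,2,\dots$}
\State Set $w^{(k)}_j=\epsilon_k/(|x^{(k)}_j|+\epsilon_k)$ for $j=1,\dots,n$.
\State Let $x^{(k+1)}$ be a basic minimizer of $\sum_jw^{(k)}_j|z_j|$ over $z\in\mathcal P$.
\EndFor
\end{algorithmic}
\end{algorithm}

The first property follows from the finite termination argument of Mangasarian \cite{Man}.

\begin{prop}\label{prop:finite}
If $\{\epsilon_k\}$ is eventually constant, then so is $\{x^{(k)}\}$.
\end{prop}
\begin{proof}
Let $k\ge1$ be so large that $\epsilon_k$ has reached its final value $\epsilon$. Since $x^{(k)}\in\mathcal P$, strict concavity gives $F_\epsilon(x^{(k+1)})<F_\epsilon(x^{(k)})$ unless $|x^{(k+1)}|=|x^{(k)}|$ entrywise. In the latter case the two vectors are equal, since otherwise their midpoint would have a smaller weighted norm. As $F_\epsilon$ takes finitely many values at basic points, the iterate changes only finitely often.
\end{proof}

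From now on, $\Phi$ has i.i.d.\ standard Gaussian entries and $x$ is fixed. The second property is that a bound much smaller than $m$ cannot hold for all initial points if $\epsilon$ is tiny from the outset.

\begin{prop}\label{prop:trap}
Let $n\ge m+s$. With probability at least $1-2e^{-m/32}$, there is an $x^{(0)}$ such that, for every sufficiently small constant $\epsilon$, all iterates vanish on $S$ and have more than $m/10$ nonzero entries.
\end{prop}
\begin{proof}
Fix $J\subseteq S^c$ with $|J|=m$. The columns of $Y\Phi$ in $J$ form a standard Gaussian matrix. It is almost surely invertible, so some $x^{(0)}\in\mathcal P$ is supported in $J$. Let $\nu$ be the least magnitude of a nonzero entry of a basic point, and let $\epsilon\le\nu/n$. Comparing $x^{(k+1)}$ with $x^{(k)}$ gives $\sum_j|x^{(k+1)}_j|/(|x^{(k)}_j|+\epsilon)<n$. Hence $x^{(k)}_j=0$ implies $|x^{(k+1)}_j|<\nu$, and all iterates are supported in $J$.

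By Wendel's theorem \cite{Wen}, a given set of $l$ indices in $J$ supports a point of $\mathcal P$ with probability $2^{1-m}\sum_{i<l}\binom{m-1}{i}$. For $l=\lfloor m/10\rfloor$, the union bound over these sets is at most $2^{1-m}(10e)^{m/5}\le2e^{-m/32}$.
\end{proof}

Multiplying $p$, $x^{(0)}$ and all $\epsilon_k$ by a common factor multiplies the iterates by that factor. In the analysis we therefore take
$$
p=\|\Phi x\|_1,\qquad\text{so that } x\in\mathcal P.
$$
Section~\ref{sec:param} returns to a value of $p$ that is known to the user.

\section{Convergence Analysis}\label{sec:conv}

In this section, we first establish the properties of $\Phi$ that replace the RSP. The rest of the argument is deterministic. We study consistent vectors, then one weighted problem, and finally the whole sequence.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We assume throughout that
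\begin{equation}\label{eq:m}
m\ge C_*sL,\qquad\text{and we put}\qquad \epsilon_*:=\frac{C_*\sqrt s\,L}{m}.
\end{equation}
Here $C_*$ is a large absolute constant. It is chosen last, and no other constant in this section depends on it. Our failure probability is $Ce^{-cs}$, so we may assume $s\ge9$.

Let $t=Y\Phi x=|\Phi x|$, and order the rows so that $t_1\le\dots\le t_m$. Let $P$ be the orthogonal projection onto $x^\perp$, and set
$$
G:=Y\Phi P,\qquad \gamma:=G^\top\mathbf 1/p,\qquad\text{so that}\qquad Y\Phi=tx^\top+G .
$$
By Gaussian symmetry, we may write $G=\tilde GP$ with $\tilde G$ standard Gaussian and independent of $t$. We denote by $G_I$ the rows of $G$ in $I$, and by $u_J$ the vector $u$ with its entries outside $J$ set to zero. For $u\in\R^n$, $r>0$ and $I\subseteq\{1,\dots,m\}$, define
$$
\|u\|_{(r)}:=\sqrt r\,\|u\|_2+\sqrt L\,\|u_{S^c}\|_1,
\qquad d(I):=\Big(\sum_{i\in I}\sqrt i\Big)^{2/3}.
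$$
Note that $\|Pu\|_{(r)}\le\|u\|_{(r)}$ and $|I|\le2d(I)$. Also $d(I)\le M$ if $I\subseteq[1,M]$. The number of sets with $d(I)\le r$ is at most
\begin{equation}\label{eq:count}
e^r\sum_I\prod_{i\in I}e^{-\sqrt{i/r}}\le e^r\exp\Big(\int_0^\infty e^{-\sqrt{a/r}}\,da\Big)=e^{3r}.
\end{equation}

We use the following standard facts \cite{Gor,LT}. A $1$-Lipschitz function of a standard Gaussian vector $g$ exceeds its mean by $a$ with probability at most $e^{-a^2/2}$. Let $W(U)=\E\sup_{u\in U}\langle g,u\rangle$, and let $\Gamma$ be a standard Gaussian matrix with $N$ rows. If $U$ lies in the unit ball and $V$ in the unit sphere, then
\begin{gather}
\E\sup_{u\in U}\|\Gamma u\|_2\le\sqrt N+W(U),\qquad
\E\inf_{u\in V}\|\Gamma u\|_2\ge\sqrt{N-1}-W(V),\label{eq:gordon}\\
\E\sup_{u\in U}\Big(\frac{N\|u\|_2}{\sqrt{2\pi}}-\|(\Gamma u)_-\|_1\Big)\le2\sqrt N\,W(U).\label{eq:contr}
\end{gather}
Here $(\cdot)_-$ is the negative part, and \eqref{eq:contr} is symmetrization followed by contraction. We estimate widths by soft thresholding, as in \cite{CRPW}. Property (R5) below is a variant of the $\ell_1$ quotient property \cite{Woj}.

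\begin{lemma}\label{lem:random}
There is an absolute constant $L_0$ such that, with probability at least $1-Ce^{-cs}$, all of the following hold.
\begin{itemize}
\item[(R1)] No minor of $\Phi$ vanishes, $t_1>0$, and $m/2\le p\le m$. Moreover, $t_i\ge i/(8m)$ for $i\ge s/100$, and $t_i\le5i/m$ for $s\le i\le m/5$.
\item[(R2)] For all $u$, all $I$, and all $r\ge\max\{s,d(I)\}$,
$$|\langle\gamma,u\rangle|\le C\|u\|_{(s)}/\sqrt m,\qquad \|G_Iu\|_2\le C\|u\|_{(r)}.$$
\item[(R3)] If $0\ne u\perp x$ and the integer $N\le m$ satisfies $\sqrt N\|u\|_2\ge100\|u\|_{(s)}$, then $(Gu)_i\le-\|u\|_2/4$ for some $i\le N$.
\item[(R4)] For all $\lambda\in\R^m$,
$$\sqrt s\,\|\lambda\|_2\le C\|(G^\top\lambda)_S\|_2+\frac Cs\sum_{i\ge s/100}i|\lambda_i|.$$
\item[(R5)] If $L\ge L_0$ and $d(\supp\lambda)\le sL^2$, then $|(G^\top\lambda)_j|\ge\sqrt L\,\|\lambda\|_2/2$ for more than $s$ indices $j\notin S$.
\end{itemize}
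\end{lemma}
\begin{proof}
The first two claims of (R1) hold almost surely, and the third follows from concentration. A standard Gaussian variable lies in $[-a,a]$ with probability between $0.48a$ and $a$ when $a\le1$. Hence $t_i<i/(8m)$ has probability at most $\binom mi(i/8m)^i\le(e/8)^i$. By Chernoff's bound, $t_i>5i/m$ has probability at most $e^{-i/4}$ when $i\le m/5$. Summing over $i$ proves (R1).

We turn to (R2). For standard Gaussian $g\in\R^n$, let $g'_j=|g_j|$ on $S$ and $g'_j=(|g_j|-\sqrt{2L})_+$ elsewhere. Since $\E(|g_j|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$, we have $\E\|g'\|_2^2\le s+ne^{-L}\le2s$. Also
$$
|\langle g,u\rangle|\le\|g'\|_2\|u\|_2+\sqrt{2L}\,\|u_{S^c}\|_1 .
$$
With probability at least $1-e^{-s}$ we have $\|g'\|_2\le3\sqrt s$. Taking $g=\tilde G^\top\mathbf 1/\sqrt m$ proves the first bound in (R2). The same inequality shows that
$$
W(U_a)\le\sqrt{2s}+\sqrt2\,a,\qquad U_a:=\{u:\|u\|_2\le1,\ \sqrt L\|u_{S^c}\|_1\le a\}.
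$$
Let $r\ge s$ be an integer and $d(I)\le r$. By \eqref{eq:gordon} and concentration, $\|\tilde G_Iu\|_2\le C\sqrt r$ on $U_{\sqrt r}$, except with probability $e^{-4r}$. We sum over $I$ using \eqref{eq:count}, and then over $r$. Homogeneity and rounding of $r$ give the second bound.

In (R3) we necessarily have $N\ge10^4s$ and $u/\|u\|_2\in U_{\sqrt N/100}$. This set has width at most $0.03\sqrt N$. Apply \eqref{eq:contr} to the first $N$ rows of $\tilde G$. The supremum there is $\sqrt N$-Lipschitz, so it is at most $0.14N$ except with probability $e^{-cN}$. Since $1/\sqrt{2\pi}-0.14>1/4$, summing over $N$ proves (R3).

For (R4), put $a=s/100$. Let $V$ be the set of unit vectors $\lambda$ with $\sum_{i\ge a}i|\lambda_i|\le s^{3/2}/2000$. The claim is clear for unit vectors outside $V$. Soft thresholding the $i$th coordinate at level $i/a$ for $i\ge a$ gives
$$
W(V)\le\Big(a+\sum_{i\ge1}e^{-i^2/(2a^2)}\Big)^{1/2}+\frac{\sqrt s}{20}\le\frac{\sqrt s}4 .
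$$
The map $\lambda\mapsto(G^\top\lambda)_S$ is a standard Gaussian map into a space of dimension $s-1$. By \eqref{eq:gordon} and concentration, $\|(G^\top\lambda)_S\|_2\ge\sqrt s/2$ on $V$, except with probability $e^{-s/128}$.

For (R5), put $r=\lceil sL^2\rceil$ and let $\eta$ be a small absolute constant. For each $I$ with $d(I)\le r$, take an $\eta$-net of the unit sphere of $\R^I$. Together these nets need at most $e^{3r}(3/\eta)^{2r}$ points. For a net point $\lambda'$, the number of $j\notin S$ with $|(G^\top\lambda')_j|\ge\sqrt L$ is binomial. As $n=se^{L-1}$, its mean is at least $se^{L/3}$ for large $L$. If $L_0$ is large in terms of $\eta$, Chernoff's bound shows that every net point has a set $F$ of $4r$ such indices, except with probability $e^{-s}$. Now let $\lambda$ be a unit vector in $\R^I$ within $\eta$ of $\lambda'$. Applying (R2) to vectors supported in $F$ gives
$$
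\|(G^\top(\lambda-\lambda'))_F\|_2\le C\eta\sqrt{rL}\le\sqrt{rL}/2 .
$$
So at most $r$ coordinates in $F$ move by more than $\sqrt L/2$, and $3r>s$ of them remain.
\end{proof}

In the rest of the paper we work on the event of Lemma~\ref{lem:random}. For $z\in\mathcal P$, let $I(z)=\{i:(\Phi z)_i=0\}$ be the set of active rows. Then
\begin{equation}\label{eq:basic}
\|z\|_0=|I(z)|+1\qquad\text{if $z$ is basic.}
\end{equation}
Indeed, a vertex is determined on its support by the active rows and the normalization, so $\|z\|_0\le|I(z)|+1$. If $|I(z)|\ge\|z\|_0$, a minor of $\Phi$ would vanish. We can therefore count nonzero entries by counting active rows.

\begin{lemma}\label{lem:cell}
Let $z\in\mathcal P$, $h=z-x\ne0$, $I=I(z)$, and $K\ge\|h\|_{(s)}^2/\|h\|_2^2$. Then
\begin{equation}\label{eq:cell}
m\min\{1,\|h\|_2\}\le CK .
\end{equation}
If $K\le cm$, then
\begin{equation}\label{eq:active}
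m\|h\|_2+|I|+d(I)\le CK,\qquad d(I)^3\le CK^2|I|.
\end{equation}
If in addition $|I|\ge s$, then $|I|^{3/2}\le C\sqrt K\,m\|h\|_2$.
\end{lemma}
\begin{proof}
We may assume $K\le cm$, since otherwise \eqref{eq:cell} is trivial. Note that $K\ge s$. Put $\alpha=\langle h,x\rangle$, so that $Y\Phi z=(1+\alpha)t+Gh$. The entries of $Y\Phi z$ and those of $t$ both sum to $p$. Hence
\begin{equation}\label{eq:alpha}
\alpha=-\langle\gamma,h\rangle ,
\end{equation}
an identity that holds for every $z\in\mathcal P$. By (R2), $|\alpha|\le C\sqrt{K/m}\,\|h\|_2\le\|h\|_2/2$. So $u=Ph$ satisfies $\|u\|_2\ge\|h\|_2/2$ and $\|u\|_{(s)}\le2\sqrt K\|u\|_2$. Apply (R3) with $N=\lceil4\cdot10^4K\rceil\le m/80$. For the resulting row $i$, consistency and (R1) give
$$
\frac{\|h\|_2}8\le(1+\alpha)t_i\le(1+\|h\|_2)\frac{5N}m\le\frac{5N}m+\frac{\|h\|_2}{16}.
$$
Therefore $\|h\|_2\le80N/m\le1$. This proves $m\|h\|_2\le CK$ and $|\alpha|\le1/2$.

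Every $i\in I$ with $i\ge s/100$ now satisfies
\begin{equation}\label{eq:row}
|(Gh)_i|=(1+\alpha)t_i\ge\frac i{16m}.
\end{equation}
Let $M\ge K$ and $I'=I\cap(M,2M]$. By \eqref{eq:row} and (R2),
$$
|I'|\Big(\frac M{16m}\Big)^2\le C\|h\|_{(2M)}^2\le CM\|h\|_2^2\le CM\Big(\frac Km\Big)^2 .
$$
Summing over dyadic intervals gives $|I\cap(M,\infty)|\le CK^2/M$ for $M\ge K$. In particular $|I|\le CK$, and so the last estimate holds for all $M>0$. It follows that
$$
d(I)^{3/2}=\int_0^\infty|I\cap(M,\infty)|\,\frac{dM}{2\sqrt M}
\le\int_0^\infty\min\Big\{|I|,\frac{CK^2}M\Big\}\frac{dM}{2\sqrt M}\le CK\sqrt{|I|}.
$$
This proves \eqref{eq:active}. Finally, at least half of the elements of $I$ are at least $|I|/2$. If $|I|\ge s$, then \eqref{eq:row} and (R2) give $c|I|^{3/2}/m\le\|G_Ih\|_2\le C\sqrt K\|h\|_2$.
\end{proof}

Next we analyze a single weighted problem. Given $w\in(0,1]^n$, let $\xi_j=w_j\sgn(x_j)$ for $j\in S$ and $\xi_j=0$ otherwise. Define
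$$
\beta:=\langle\xi,x\rangle\le\sqrt s,\qquad T:=\{j\notin S:w_j<1/2\},\qquad
\kappa:=|T|+\|P\xi\|_2^2+\frac{\beta^2s}m .
$$
The following result holds for all $w$ simultaneously, so the weights may depend on $\Phi$. The last step in the proof of Item (ii) adapts the usual bound on the size of the Lasso support \cite{BRT}.

\begin{prop}\label{prop:step}
Suppose that $\kappa\le4s$, and put $K=s+\kappa L$. Let $z$ be a basic minimizer of $\sum_jw_j|z_j|$ over $\mathcal P$, and let $E=\{j\in S:x_jz_j\le0\}$.
\begin{itemize}
\item[(i)] $\|z\|_0+m\|z-x\|_2\le CK$.
\item[(ii)] If $\kappa L\le cs$, then $|\supp z\setminus S|\le C\kappa$.
\item[(iii)] If $\kappa L\ge Cs$, $\|P\xi\|_2^2\ge\kappa/2$ and $|E|\le\kappa/32$, then $\|z\|_0\ge cK$ and $m\|z-x\|_2\ge cK$.
\end{itemize}
\end{prop}
\begin{proof}
Write $h=z-x$, $I=I(z)$ and $b=\sum_jw_j|z_j|$. By \eqref{eq:basic}, $x$ is not basic, so $h\ne0$.

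We first prove Item (i). Since $x\in\mathcal P$, we have $b\le\beta$. Also $b\ge\langle\xi,z\rangle+\sum_{j\notin S}w_j|h_j|$. Using \eqref{eq:alpha}, (R2) and \eqref{eq:m}, we get
$$
(\beta-b)+\sum_{j\notin S}w_j|h_j|\le-\langle\xi,h\rangle=-\langle P\xi,h\rangle+\beta\langle\gamma,h\rangle
\le C\sqrt\kappa\,\|h\|_2+\tfrac14\|h_{S^c}\|_1 .
$$
On the other hand, $\|h_{S^c}\|_1\le\sqrt{|T|}\,\|h\|_2+2\sum_{j\notin S}w_j|h_j|$. Together these give
\begin{equation}\label{eq:cone}
\|h_{S^c}\|_1+(\beta-b)\le C\sqrt\kappa\,\|h\|_2 .
\end{equation}
Hence $\|h\|_{(s)}^2\le CK\|h\|_2^2$. As $K\le5sL\le5m/C_*$, all of Lemma~\ref{lem:cell} applies with $CK$ in place of $K$. Item (i) follows from \eqref{eq:basic} and \eqref{eq:active}.

For the other items we use the optimality conditions. There are $\lambda\ge0$ supported in $I$ and $\nu\in\R$ such that $\zeta=(Y\Phi)^\top(\lambda+\nu\mathbf 1)$ satisfies $|\zeta_j|\le w_j$ for all $j$ and $\zeta_j=w_j\sgn(z_j)$ on $\supp z$. Taking the inner product with $z$ gives $\nu p=b$. Thus
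\begin{equation}\label{eq:kkt}
\zeta=(\langle\lambda,t\rangle+b)\,x+G^\top\lambda+b\gamma,\qquad P\zeta_S=(G^\top\lambda)_S+b\gamma_S .
\end{equation}
The vectors $\zeta_S$ and $\xi$ agree outside $E$. This fact and (R2) yield
\begin{equation}\label{eq:zeta}
\|\zeta_S-\xi\|_2\le2\|\xi_E\|_2,\qquad b\|\gamma_S\|_2\le C\beta\sqrt{s/m}.
\end{equation}

We now prove Item (ii). Here $K\le2s$, so $\|h\|_2\le Cs/m$ and $d(I)\le Cs$. Since $\xi=P\xi+\beta x$ and $\|x_E\|_2\le\|h\|_2$, we have $\|\xi_E\|_2\le C\sqrt\kappa$. By \eqref{eq:kkt} and \eqref{eq:zeta}, $\|(G^\top\lambda)_S\|_2\le C\sqrt\kappa$. Next, $\langle\lambda,t\rangle=\langle\zeta,x\rangle-b\le\beta-b$. By (R1), \eqref{eq:cone} and $\lambda\ge0$,
$$
\sum_{i\ge s/100}i\lambda_i\le8m\langle\lambda,t\rangle\le Cs\sqrt\kappa .
$$
Property (R4) therefore gives $\|\lambda\|_2\le C\sqrt{\kappa/s}$. Let $F=\supp z\setminus(S\cup T)$ and $f=|F|$, and let $v$ equal $\sgn(z_j)$ on $F$ and zero elsewhere. By \eqref{eq:kkt}, (R2) and $b/\sqrt m\le\sqrt{\kappa/s}$,
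$$
\frac f2\le\langle\zeta,v\rangle=\langle\lambda,Gv\rangle+b\langle\gamma,v\rangle
\le C\sqrt{\frac\kappa s}\big(\sqrt{sf}+\sqrt L\,f\big).
$$
When $\kappa L\le cs$, the term linear in $f$ on the right is at most $f/4$. Hence $f\le C\kappa$. Since $|T|\le\kappa$, Item (ii) follows.

Finally, we prove Item (iii). We take the constant in the hypothesis $\kappa L\ge Cs$ large compared with those that occur below. By \eqref{eq:m} and \eqref{eq:zeta}, $b\|\gamma_S\|_2\le\sqrt{s/L}\le\sqrt\kappa/10$. Hence
\begin{equation}\label{eq:lower}
\|(G^\top\lambda)_S\|_2\ge\|P\xi\|_2-2\sqrt{|E|}-\sqrt\kappa/10\ge\sqrt\kappa/4 .
\end{equation}
Because $\kappa\le4s$, the hypothesis forces $L$ to be large. So $L\ge L_0$ and $d(I)\le CK\le sL^2$. For any set $F\subseteq S^c$ of size $s$, (R2) gives $b\|\gamma_F\|_1\le Cs\sqrt{sL/m}\le s$. Thus fewer than $s$ indices $j\notin S$ have $b|\gamma_j|>1$. At all other $j\notin S$, \eqref{eq:kkt} gives $|(G^\top\lambda)_j|\le2$. By (R5), $\|\lambda\|_2\le4/\sqrt L$.

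Applying (R2) to vectors supported in $S$ gives $\|(G^\top\lambda)_S\|_2\le C\sqrt{s+d(I)}\,\|\lambda\|_2$. With \eqref{eq:lower}, this shows $\kappa L\le C(s+d(I))$, and so $d(I)\ge cK$. By \eqref{eq:active}, $|I|\ge cK\ge s$. Equation \eqref{eq:basic} and the last assertion of Lemma~\ref{lem:cell} complete the proof.
\end{proof}

An arbitrary initial point can have $\kappa$ of order $n$, and then Proposition~\ref{prop:step} does not apply. The next lemma uses the form of the Log-Det weights to bring every initial point close to $x$.

\begin{lemma}\label{lem:global}
Let $C_1$ be a sufficiently large absolute constant, let $C_*\ge C_1$, and let $\epsilon_k\ge\epsilon_*$. Then, for every $x^{(k)}\in\R^n$,
$$
m\|x^{(k+1)}-x\|_2\le C_1sL\qquad\text{or}\qquad \frac1m\le\|x^{(k+1)}_{S^c}\|_1\le\frac12\|x^{(k)}_{S^c}\|_1 .
$$
\end{lemma}
\begin{proof}
Put $h=x^{(k+1)}-x$, $\delta=\|h\|_2$, $D=\|h_{S^c}\|_1$ and $R=m\min\{1,\delta\}/L$. Suppose that the first alternative fails. Then $R\ge C_1s$. By \eqref{eq:cell}, $RL\le C(\sqrt s+\sqrt L\,D/\delta)^2$. For large $C_1$ this implies
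\begin{equation}\label{eq:D}
D\ge6\sqrt{R/C_1}\;\delta\ge1/m .
\end{equation}
For $j\notin S$, let $\rho_j=|h_j|/(|x^{(k)}_j|+\epsilon_k)$. Comparing $x^{(k+1)}$ with $x$ gives
$$
\epsilon_k\sum_{j\notin S}\rho_j\le\sum_{j\in S}w^{(k)}_j\big(|x_j|-|x^{(k+1)}_j|\big)\le\sqrt s\min\{1,\delta\}.
$$
Hence $\sum_{j\notin S}\rho_j\le R/C_*$, and at most $4R/C_*$ indices have $\rho_j>1/4$. These contribute at most $2\sqrt{R/C_*}\,\delta$ to $D$. Every other $j\notin S$ has $|h_j|\le|x^{(k)}_j|/4+\epsilon_k\rho_j$. By \eqref{eq:D},
$$
D\le\tfrac14\|x^{(k)}_{S^c}\|_1+\sqrt s\,\delta+2\sqrt{R/C_*}\,\delta\le\tfrac14\|x^{(k)}_{S^c}\|_1+\tfrac12D,
$$
which gives the second alternative.
\end{proof}

Before stating the theorem, we collect some properties of the quantities in \eqref{eq:sigma}. Put
$$
H:=\Big(\sum_{j\in S}x_j^{-2}\Big)^{1/2}.
$$
Then $H\ge s$ by the Cauchy--Schwarz inequality, and $H=O(s)$ when the nonzero entries have comparable sizes. Clearly $0\le\sigma_\epsilon\le\min\{s,\epsilon^2H^2\}$, so $s\le K_\epsilon\le2sL$. With $a_j=|x_j|$, Lagrange's identity gives
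$$
\frac{\sigma_\epsilon}{\epsilon^2}=\sum_{i,j\in S,\ i<j}\frac{(a_i-a_j)^2}{(a_j+\epsilon)^2}\Big(1+\frac{a_j}{a_i+\epsilon}\Big)^2 .
$$
Hence $K_\epsilon/\epsilon^2$ is decreasing in $\epsilon$.

\begin{definition}
Fix an integer $k_0\ge1+\log_2(m+m^2\|x^{(0)}\|_1)$. The sequence $\{\epsilon_k\}$ is \emph{gradual} if $\epsilon_{k_0}\ge\epsilon_*$ and $\epsilon_k/2\le\epsilon_{k+1}\le\epsilon_k$ for all $k$. A number $\epsilon>0$ is \emph{admissible} if $2(m\epsilon)^2\ge C_*^2LK_\epsilon$.
\end{definition}

Every $\epsilon\ge\epsilon_*$ is admissible and forms a constant gradual sequence. Any number above an admissible one is admissible. When $K_\epsilon\le2s$, admissibility requires only $\epsilon\ge C_*\sqrt{sL}/m$.

We are now ready for the main result. The recursion \eqref{eq:rec} in its proof follows the pattern of multi-stage convex relaxation \cite{Zhang}.

\begin{theorem}\label{thm:main}
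There are absolute constants $C_*,C,c>0$ with the following property. Let $x$ be a unit vector with $s$ nonzero entries, let $\Phi$ be standard Gaussian with $m\ge C_*sL$, and let $y$ be given by \eqref{eq:y}. With probability at least $1-Ce^{-cs}$, the following holds for every $x^{(0)}\in\R^n$ and every gradual sequence $\{\epsilon_k\}$. Whenever $k\ge k_0$ and $\epsilon=\epsilon_k$ is admissible, the iterate $z=x^{(k+1)}$ of Algorithm~\ref{alg} satisfies:
\begin{itemize}
\item[(i)] $\|z\|_0\le C(s+\sigma_\epsilon L)$ and $\|z-x\|_2\le C(s+\sigma_\epsilon L)/m$.
\item[(ii)] If $\sigma_\epsilon L\le cs$, then
$$|\supp z\setminus S|\le C\min\Big\{\frac sL,\ \epsilon^2H^2+\frac{s^2}{m^2\epsilon^2}\Big\}.$$
\item[(iii)] If $\min_{j\in S}|x_j|\ge\epsilon_*$, then $\|z\|_0\ge c(s+\sigma_\epsilon L)$. If also $\sigma_\epsilon L\ge Cs$, then $\|z-x\|_2\ge c(s+\sigma_\epsilon L)/m$.
\end{itemize}
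If $\epsilon_k$ is eventually equal to an admissible $\epsilon$, then the whole sequence reaches its limit in finitely many steps, and the limit satisfies (i)--(iii).
\end{theorem}
\begin{proof}
Write $K_k=K_{\epsilon_k}$, $e_k=m\|x^{(k)}-x\|_2$ and $\Delta_k=e_k^2/(m\epsilon_k)^2$. The monotonicity of $K_\epsilon/\epsilon^2$ gives $K_k\le4K_{k+1}$. Let $\xi$, $T$ and $\kappa$ be those of $w^{(k)}$. Each weight is a $(1/\epsilon_k)$-Lipschitz function of the corresponding entry, and $|x^{(k)}_j|>\epsilon_k$ on $T$. Hence
\begin{equation}\label{eq:kappa}
\big|\|P\xi\|_2-\sqrt{\sigma_{\epsilon_k}}\big|\le\sqrt{\Delta_k},\qquad |T|\le\Delta_k,\qquad
\kappa\le2\sigma_{\epsilon_k}+3\Delta_k+\frac{s^2}m .
\end{equation}
If $\Delta_k\le s/3$, then $\kappa\le4s$, and Proposition~\ref{prop:step}(i) yields
\begin{equation}\label{eq:rec}
\|x^{(k+1)}\|_0+e_{k+1}\le C_2(K_k+L\Delta_k)
\end{equation}
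with an absolute constant $C_2\ge1$. We fix $C_1\ge4C_2$ as in Lemma~\ref{lem:global}, and then take $C_*$ large.

By Lemma~\ref{lem:global}, there is a $k'\le1+\log_2(1+m\|x^{(0)}\|_1)$ with $e_{k'}\le C_1sL$. Suppose that $k'\le k<k_0$ and $e_k\le C_1sL$. Since $\epsilon_k\ge\epsilon_*$, we have $L\Delta_k\le C_1e_k/C_*^2$. For large $C_*$ this gives $\Delta_k\le s/3$ and
$$
e_{k+1}\le C_2K_k+e_k/8\le C_1sL .
$$
So these inequalities hold for all $k'\le k<k_0$, and they imply
$$
\frac{e_{k+1}}{K_{k+1}}\le4C_2+\frac12\,\frac{e_k}{K_k}.
$$
Since $e_{k'}/K_{k'}\le C_1L\le m$ and $k_0-k'\ge\log_2m$, we obtain $e_{k_0}\le9C_2K_{k_0}$.

Now suppose that $k\ge k_0$, that $\epsilon_k$ is admissible, and that $e_k\le9C_2K_k$. Then
\begin{equation}\label{eq:Delta}
\Delta_k\le\frac{2e_k^2}{C_*^2LK_k}\le\frac{K_k}{C_*L}\le\frac s3 .
\end{equation}
By \eqref{eq:rec}, $\|x^{(k+1)}\|_0+e_{k+1}\le2C_2K_k\le8C_2K_{k+1}$. All predecessors of an admissible $\epsilon_k$ are admissible. Induction therefore proves Item (i), together with \eqref{eq:Delta} and $e_k\le9C_2K_k$, for every $k$ in the statement.

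In Item (ii) we have $K_k\le2s$. By \eqref{eq:kappa} and \eqref{eq:Delta}, $\kappa L\le2\sigma_\epsilon L+7s/C_*$. Thus Proposition~\ref{prop:step}(ii) applies, and $|\supp z\setminus S|\le C\kappa\le Cs/L$. Since $\|P\xi\|_2^2+\beta^2=\|\xi\|_2^2$ and $\|\xi\|_2\le\epsilon H+\sqrt{\Delta_k}$, we also have
\begin{equation}\label{eq:kappaH}
\kappa\le|T|+\|\xi\|_2^2\le2\epsilon^2H^2+3\Delta_k .
\end{equation}
As $e_k\le Cs$, Item (ii) follows.

In Item (iii), let $E$ be as in Proposition~\ref{prop:step}. Then
$$
|E|\le\frac{\|z-x\|_2^2}{\epsilon_*^2}\le\frac{4C_2^2K_k^2}{C_*^2sL^2}\le\frac{K_k}{C_*L}\le\frac s2 .
$$
Hence $\|z\|_0\ge s/2$, which settles the case $\sigma_\epsilon L<Cs$. If $\sigma_\epsilon L\ge Cs$, then $K_k\le2\sigma_\epsilon L$. So each of $|E|$, $\Delta_k$ and $s^2/m$ is at most $2\sigma_\epsilon/C_*$. By \eqref{eq:kappa}, for large $C_*$ we have $\|P\xi\|_2^2\ge\max\{\kappa,\sigma_\epsilon\}/2$ and $|E|\le\kappa/32$. Proposition~\ref{prop:step}(iii) now gives both lower bounds.

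The final assertion follows from Proposition~\ref{prop:finite}.
\end{proof}

Convergence with the Mangasarian function, whose weights are $e^{-|x_j^{(k)}|/\epsilon}$, is posed as a question in \cite{SS}. For exact subproblem solutions, the proof covers this function when $x^{(0)}=0$ and $\epsilon_k\equiv\epsilon\ge\epsilon_*$. One takes $\omega_j=e^{-|x_j|/\epsilon}$ in \eqref{eq:sigma}. Proposition~\ref{prop:step}(i) with $w=\mathbf 1$ replaces Lemma~\ref{lem:global}, and $K_k$ is constant. The bound on $|T|$ becomes $3\|x^{(k)}_{S^c}\|_2^2/\epsilon^2$. This leaves the bounds on $\kappa$ unchanged, since $\xi$ depends only on $x^{(k)}_S$. Proposition~\ref{prop:finite} uses only strict concavity.

\section{A Blind Choice of the Parameters}\label{sec:param}

In this section, we choose $\{\epsilon_k\}$ without knowledge of $x$ or $s$. Run Algorithm~\ref{alg} with $p=m$. Keep $\epsilon_k=1$ up to step $k_0$, and then halve it at every step, either down to $m^{-1/2}$ or indefinitely. By (R1), passing to the normalization $p=\|\Phi x\|_1$ multiplies $x^{(0)}$ and all $\epsilon_k$ by a number in $[1/2,1]$. The next result therefore covers both rules, and it applies after $k_0+O(\log m)$ linear programs.

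\begin{cor}\label{cor:blind}
There is an absolute constant $C_3$ such that the following holds on the event of Theorem~\ref{thm:main}, for every $x^{(0)}$ and every gradual sequence with $\epsilon_{k_0}\ge1/2$. Let $k\ge k_0$ and $z=x^{(k+1)}$.
\begin{itemize}
\item[(i)] If $m\ge C_3H^2L/s$ and $\frac12m^{-1/2}\le\epsilon_k\le m^{-1/2}$, then
$$\|z\|_0\le s+\frac{CH^2}m,\qquad \|z-x\|_2\le\frac{Cs}m .$$
\item[(ii)] If $m\ge C_3H(s+L)$ and $\epsilon_k\le1/m$, then $\supp z=S$, $\|z-x\|_2\le Cs/m$, and $z$ is a global solution of model~\eqref{model:L0}.
\end{itemize}
\end{cor}
\begin{proof}
In Item (i) we have $\sigma_{\epsilon_k}L\le H^2L/m\le s/C_3$ and $(m\epsilon_k)^2\ge m/4\ge C_3sL/4$. For large $C_3$, the number $\epsilon_k$ is admissible, and Items (i) and (ii) of Theorem~\ref{thm:main} give the claim.

For Item (ii), put $\bar\epsilon=c_3H^{-1}\sqrt{s/(s+L)}$. We choose $c_3$ small and then $C_3$ large. In particular $1/m\le\bar\epsilon<1/2$. At the first $l>k_0$ with $\epsilon_l\le\bar\epsilon$, we have $\epsilon_l\ge\bar\epsilon/2$. Hence
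$$
\sigma_{\epsilon_l}\le\epsilon_l^2H^2\le c_3^2\min\{1,s/L\},\qquad m\epsilon_l\ge\tfrac12c_3C_3\sqrt{s(s+L)} .
$$
So $\epsilon_l$ is admissible, and the bound in Theorem~\ref{thm:main}(ii) is less than one. Moreover,
$$
\|x^{(l+1)}-x\|_2\le\frac{Cs}m\le\frac1{2H}\le\frac12\min_{j\in S}|x_j| .
$$
Thus $x^{(l+1)}$ has support $S$, and its entries are at least half as large in magnitude as those of $x$. Suppose that an iterate has these two properties and that the current parameter is at most $\bar\epsilon$. Its weights have $T=\emptyset$ and $\kappa\le\|\xi\|_2^2\le4c_3^2\min\{1,s/L\}$. By Items (i) and (ii) of Proposition~\ref{prop:step}, the next iterate has error at most $Cs/m$ and has the same two properties. By induction, they hold for $z$.

It remains to exclude a point $z'\in\mathcal P$ with $\|z'\|_0<s$. Let $J=S\setminus\supp z'$, which is nonempty. The vector $z'$ has fewer than $|J|$ nonzero entries outside $S$. So \eqref{eq:cell} applies with $K=2(s+|J|L)$, and it gives $m\|x_J\|_2\le C|J|(s+L)$. By the Cauchy--Schwarz inequality, $|J|\le H\|x_J\|_2$. Hence $m\le CH(s+L)$, which is false for large $C_3$.
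\end{proof}

We close the section by showing that reweighting is responsible for the gain.

\begin{cor}\label{cor:PV}
Suppose that $\|x\|_1^2\le0.9s$, $\min_{j\in S}|x_j|\ge\epsilon_*$ and $L\ge C$. On the same event, every basic solution $z$ of model~\eqref{model:PV} satisfies
$$
csL\le\|z\|_0\le CsL,\qquad csL/m\le\|z-x\|_2\le CsL/m .
$$
\end{cor}
\begin{proof}
For $w=\mathbf 1$ we have $T=\emptyset$, $\|P\xi\|_2^2=s-\|x\|_1^2\ge s/10$ and $\beta^2s/m\le s/C_*$. Proposition~\ref{prop:step}(i) gives the upper bounds. Consequently $|E|\le\|z-x\|_2^2/\epsilon_*^2\le Cs/C_*^2$. Proposition~\ref{prop:step}(iii) gives the lower bounds.
\end{proof}

For example, suppose that half of the nonzero entries of $x$ have magnitude $a$ and the others have magnitude $2a$. Then $\|x\|_1^2=0.9s$ and $H=1.25s$. Corollaries~\ref{cor:blind}(i) and~\ref{cor:PV} both apply once $m/(sL)$ and $L$ exceed absolute constants. The unweighted program has sparsity of order $sL$ and error of order $sL/m$. Algorithm~\ref{alg} has sparsity at most $s(1+Cs/m)$ and error at most $Cs/m$. This agrees qualitatively with the experiments in \cite{SS}.

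\section{Summary and Conclusion}\label{sec:end}

We replaced the conditional sparsity theorem of \cite{SS} by one that holds for Gaussian measurements with $m\ge Cs\log(en/s)$. It covers every initial point and the whole sequence of iterates. It identifies $s+\sigma_\epsilon\log(en/s)$ as the order of the sparsity for signals without very small entries. For entries of comparable size, a blind parameter rule gives a consistent vector with at most $s+O(s^2/m)$ nonzero entries and error $O(s/m)$.

Several questions remain open. Our results concern a fixed signal and noiseless signs. Proposition~\ref{prop:trap} shows that some lower bound on the initial values of $\epsilon_k$ is necessary, but we have not shown that $\epsilon_*$ is the best one. For entries of comparable size, our condition for solving model~\eqref{model:L0} exactly is $m\ge Cs(s+L)$, and we do not know whether the term $s^2$ can be reduced.

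\end{document}
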